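\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\stitle}[1]{\vspace{1.2ex}\noindent{\bf #1}}
\newcommand{\eetitle}[1]{\vspace{0.8ex}\noindent{\em\underline{#1}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\divs}{\mathsf{DivS}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Skylines of Explanation Sets in One Pass:
Optimal Simultaneous Ratios for a Fixed Number of
Submodular and Diversity Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skyline explainers for graph neural networks generate a stream of
explanatory subgraphs and retain $k$ of them. The retained set is judged
by several objectives, such as total fidelity, coverage and diversity,
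whereas the classical streaming guarantee concerns one submodular
objective. This paper shows how to approximate any fixed number of such
objectives at once, given oracle access to them.
(1) For fixed $\delta>0$, we give a deterministic one-pass algorithm that
stores $O(k)$ candidates. If some $k$-set meets given targets, the
algorithm returns a single set that attains, up to a factor $1-\delta$,
every additive target, $1/2$ of every monotone submodular target, $1/2$
of every target on a sum of negative-type distances, and $1/3$ of every
target on a sum of metric distances.
(2) The ratio $1/2$ is known to be optimal for a submodular objective.
We show that no deterministic algorithm with sublinear memory can
improve either distance ratio while staying arbitrarily close to it.
(3) For objectives of bounded range, we approximate the entire Pareto
front of $k$-sets with the same ratios.
(4) We obtain the optimal one-pass ratio $1/2-\delta$ for a monotone
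submodular function plus a sum of negative-type distances, including
cosine distances in any dimension, with $O(k\log k)$ stored candidates.
The hidden constants are exponential in a polynomial of $1/\delta$ and
the number of objectives.
\end{abstract}

\section{Introduction}

A prediction of a graph neural network (GNN) usually has many
explanatory subgraphs, and no one of them is best under every measure.
Qiu, Che, Khan and Wu~\cite{qiu} therefore propose to return a
\emph{skyline explanation}, a small set of subgraphs that represents the
trade-offs. Their algorithms generate and verify subgraphs one at a time
and maintain at most $k$ of them as the answer.

The answer is itself subject to competing objectives. A user may want
high total fidelity, wide coverage of nodes, wide coverage of known
patterns, and members that differ from one another. For one monotone
submodular objective, the best ratio achievable in one pass with small
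memory is $1/2$~\cite{sieve,fnsz}. That result covers neither diversity
nor several objectives.

\begin{example}\label{ex:dsx}
The diversification function of~\cite{qiu} is
\[
\divs(S)=\alpha\,\mathsf{NCS}(S)
 +(1-\alpha)\sum_{\{u,v\}\subseteq S}\mathsf{CD}(u,v),
\]
where $\mathsf{NCS}$ is the fraction of nodes covered and $\mathsf{CD}$
is the cosine distance between embeddings. A ratio $1/2-\epsilon$ is
stated there, on the ground that $\divs$ is submodular. However, the
marginal gain of the second term \emph{grows} with $S$, so this argument
does not apply.

The selection rule of~\cite{qiu} adds a candidate if $|S|<k$ and its
gain is at least $((1+\epsilon)/2-\divs(S))/(k-|S|)$. Let $\alpha=1/2$,
and let all candidates have equal measures and cover all nodes. Give the
first $k$ the embeddings $x,x',x,\dots,x$ with $x\perp x'$, and give the
next $k$ mutually orthogonal embeddings. The rule keeps the first $k$,
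with value $k/2$. The next $k$ have value above $k(k-1)/4$.
\end{example}

\begin{example}
Suppose that an analyst wants $k$ subgraphs that cover both many
accounts and many laundering patterns. A set that attains half of the
best weighted sum may cover no pattern at all. Splitting the budget
among $m$ objectives avoids this, but guarantees only a ratio of order
$1/m$.
\end{example}

Can one pass approximate \emph{every} trade-off that a $k$-set achieves,
with ratios that do not deteriorate as objectives are added? We show
that it can for any fixed number of objectives, and we determine the
ratios.

\stitle{Contributions}. Table~\ref{tab:obj} lists four classes of
objectives, each with a constant $\rho$. The results hold for arbitrary
streams, with the number $m$ of objectives and the accuracy $\delta$
fixed.

\noindent(1) \emph{Simultaneous approximation.} If some $k$-set meets
given targets $v_1,\dots,v_m$, one deterministic pass with $O(k)$ stored
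candidates finds a set that attains $(1-\delta)v_i/\rho_i$ for every $i$
(Theorem~\ref{thm:main}). The main tool is a procedure that reproduces
the feature sums of an unknown set, even when the features depend on the
procedure's own earlier choices (Lemma~\ref{lem:track}).

\noindent(2) \emph{Matching limits.} For large $k$, a deterministic
algorithm with sublinear memory cannot improve either distance ratio
while keeping a ratio arbitrarily close to $1/2$ on a submodular
objective (Theorem~\ref{thm:lower}).

\noindent(3) \emph{Skylines and diversification.} We approximate the
Pareto front of all $k$-sets for objectives of bounded range
(Theorem~\ref{thm:pareto}). We obtain the optimal ratio $1/2-\delta$ for
a monotone submodular function plus a sum of negative-type distances
(Theorem~\ref{thm:div}). For $\divs$, this ratio persists when the answer
must be an approximate Pareto set of the subgraphs, at a slightly relaxed
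tolerance and for a fixed number of bounded measures
(Corollary~\ref{cor:sky}).

\stitle{Related Work}. We group the closest work as follows.

\eetitle{Streaming submodular maximization}.
Thresholding gives $1/2-\delta$ for one monotone objective~\cite{sieve},
and Feldman et al.~\cite{fnsz} prove that this is optimal. Later work
treats one objective under fairness~\cite{fair}, matroid and knapsack
constraints~\cite{matknap}. Huang et al.~\cite{hkmy} guess the marginal
gains of an optimal set one by one, using memory exponential in $k$.
Our procedure for bounded $k$ extends their idea to distances. Keeping
reserve elements of each color follows~\cite{fair}.

\eetitle{Multiple objectives}.
Offline, a fixed number of monotone submodular targets can be met within
$1-1/e-\delta$~\cite{cvz}; see also~\cite{udwani}. These algorithms
revisit the ground set many times. We know of no earlier one-pass
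algorithm with $O(k)$ stored elements whose ratio is independent of $m$.
The passage from target queries to approximate Pareto sets is due to
Papadimitriou and Yannakakis~\cite{py}.

\eetitle{Max-sum diversification}.
A submodular function plus a sum of distances has been studied offline
for metrics~\cite{borodin} and for negative-type distances~\cite{cez}.
For the distance term alone, streaming results use composable
coresets~\cite{immm} or bounded doubling dimension~\cite{cppu,cez}.
Ghadiri and Schmidt~\cite{gs} obtain a small constant ratio for the
combined objective from a random partition of the input. We assume
nothing about dimension or arrival order. Our factor $2$ for squared
distances has the same geometric origin as the factor $\sqrt2$ for
streaming farthest neighbors of Agarwal and Sharathkumar~\cite{as}.

\eetitle{Online learning}.
The potential in Lemma~\ref{lem:track} is that of Blackwell's
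approachability theorem~\cite{blackwell}. The telescoping step in
Lemma~\ref{lem:transfer} is the standard one for online gradient
descent~\cite{zinkevich}.

\section{Candidate Streams and Objectives}

\begin{table}[t]
\caption{Classes of objectives}
\label{tab:obj}
\centering
\begin{tabular}{l|l|c}
\textbf{Class} & \textbf{Example} & $\rho$\\ \hline
additive & total (nonnegative) fidelity score & 1\\
monotone submodular & node or pattern coverage & 2\\
negative-type dispersion & sum of cosine distances & 2\\
metric dispersion & sum of graph edit distances & 3\\ \hline
\end{tabular}
\end{table}

\stitle{Streams.}
Distinct \emph{candidates} arrive in an arbitrary order. In~\cite{qiu}
they are the verified explanatory subgraphs. As there, all guarantees are
relative to the candidates in the stream. A one-pass algorithm may query
function values and distances on the candidates that it stores and on the
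arriving one. Queried sets may have more than $k$ members. A discarded
candidate can be neither queried nor returned.

\stitle{Submodular and Additive Objectives.}
Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. Throughout, a \emph{submodular
objective} is monotone and normalized: $f(\emptyset)=0$ and
$f(e\mid S)\ge f(e\mid S')\ge0$ for $S\subseteq S'$. It satisfies
\begin{equation}\label{eq:sub}
f(O)\le f(S)+\sum_{o\in O}f(o\mid S),
\end{equation}
and $\min\{f,1\}$ is again submodular. An \emph{additive objective} is a
sum of nonnegative weights.

\stitle{Dispersions.}
A \emph{distance} $d$ is symmetric and nonnegative, with $d(u,u)=0$.
Distinct candidates may have distance zero. We call $d$ a \emph{metric}
if it satisfies the triangle inequality. It is of \emph{negative type} if
$d(u,v)=\|x_u-x_v\|^2$ for some Euclidean vectors, which the algorithm
need not know. Cosine, Euclidean, Manhattan and Jaccard distances are of
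negative type~\cite{cez}. Both classes satisfy
\begin{equation}\label{eq:tri}
d(u,v)\le 2d(u,z)+2d(z,v).
\end{equation}
The \emph{dispersion} of $S$ is $D(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$.
For sets that may overlap, let $d(A,B)=\sum_{u\in A}\sum_{v\in B}d(u,v)$.

\section{Skylines of Explanation Sets}

\subsection{Target Queries}

Each candidate has one of $C$ \emph{colors}. A set is \emph{admissible}
if it has at most $k$ members and contains every color. The case $C=1$ is
the usual cardinality constraint. In \S\ref{sec:apps}, colors will be
cells of the space of explainability measures.

A \emph{target query} consists of $k$, objectives $F_1,\dots,F_m$ from
Table~\ref{tab:obj}, and targets $v_1,\dots,v_m\ge0$, all given before
the stream. A \emph{witness} is an admissible set $O$ with
$F_i(O)\ge v_i$ for all $i$. An algorithm \emph{answers} the query with
ratios $(\alpha_1,\dots,\alpha_m)$ if it returns an admissible set $P$
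with $F_i(P)\ge\alpha_iv_i$ for all $i$. It may report failure instead
only if there is no witness.

\subsection{Limits of One-Pass Evaluation}

In this subsection memory is counted in bits, including the identifiers
of stored candidates. We use the following result of Feldman et
al.~\cite[Theorems 1.3 and 1.4]{fnsz}.

\begin{quote}
For every $\delta>0$ and all sufficiently large $k$, a one-pass
$(1/2+\delta)$-approximation for maximizing a submodular objective over
sets of size at most $k$ needs $\Omega(\delta n/k^3)$ bits, on streams
drawn from a known ground set of size $n$.
\end{quote}

Thus $\rho=2$ is optimal for submodular objectives. The constants for
dispersions are then forced as well.

\begin{theorem}\label{thm:lower}
Let $\rho=2$ for cosine distances and $\rho=3$ for metrics. Let
$0<\gamma\le1/2$ and $\delta=\gamma^2/200$. For every sufficiently large
fixed $k$, no deterministic one-pass algorithm that uses $o(n)$ bits on
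streams of length at most $n$ answers all target queries with $C=1$, one
submodular objective and one dispersion with ratios
$(1/2-\delta,\ 1/\rho+\gamma)$.
\end{theorem}

\begin{proof}
Suppose that $\mathcal A$ does. Let $h=\lfloor\gamma k/2\rfloor\ge\gamma
k/4$ and $k'=k-h$. We use $\mathcal A$ to beat $1/2$ for a submodular $f$
with budget $k'$, on a stream of at most $n$ \emph{real} elements. First
assume that we know a value $0<v\le\OPT$.

Feed $\mathcal A$ a prefix of $n$ groups of $h$ dummies each. Then feed
it the \emph{late} candidates: $k'$ further dummies and the real
elements. Dummies do not affect $f$. For large $n$, some group has no
stored member after the prefix. Call one such group \emph{special}. The
distance is $0$ within a group and between late candidates, and $\rho-1$
between groups. A late candidate has distance $\rho$ to the special group
and $1$ to all other groups. For $\rho=3$ this is a metric. For $\rho=2$
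it is a cosine distance: give the groups orthonormal vectors, and give
the late candidates the negative of the special vector. Distances within
the prefix do not depend on which group is special.

The special group and $k'$ suitable late candidates form a witness for
the targets $(v,\rho hk')$. Suppose that the answer contains $j$ members
of the prefix. None is special, so its dispersion is at most
$2\binom j2+j(k-j)\le jk$. Hence
\[
j\ge(1+\rho\gamma)(1-h/k)h\ge(1+2\gamma)(1-\gamma/2)h\ge(1+\gamma)h .
\]
The real part $P$ of the answer therefore has $f(P)\ge(1/2-\delta)v$ and
leaves at least $\gamma^2k/4$ of the $k'$ places free.

In parallel, build a set $Z$ by adding each real $e$ with
$f(e\mid Z)\ge v/(4k)$, until $f(Z)\ge3v/4$. Then $|Z|\le3k$, and
by~\eqref{eq:sub} the value $3v/4$ is reached. Fill as many free places
as possible with a uniformly random subset of $Z$. Each member is chosen
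with probability at least $\pi=\gamma^2/12$. By submodularity, the
expected value, and hence the best value of a filling, is at least
\[
(1-\pi)f(P)+\pi f(Z)\ge(1/2-\delta+\gamma^2/48)\,v .
\]

It remains to guess $v$. Let $\sigma$ be the largest singleton value seen
so far, including the arriving element. Run one copy for each power $v$
of $1+\delta$ in $[\sigma/2,k\sigma/\delta]$, starting it, with its own
dummies, when $v$ enters this interval. The elements that it misses
contribute at most $\delta v$ to any $k'$-set. So the argument above
applies to the copy with $(1+\delta)v\le\OPT<(1+\delta)^2v$, which is
started and never dropped. The best feasible output has ratio at least
$1/2+\gamma^2/48-3\delta\ge1/2+\delta$. The total memory is $o(n)$ bits,
which contradicts the quoted result.
\end{proof}

\section{Evaluating Target Queries in One Pass}

Our main result matches these limits for all objectives at once. Let
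$\rho_i$ be the constant of the class of $F_i$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, a deterministic one-pass algorithm answers
every target query with ratios $(1-\delta)/\rho_i$, $i=1,\dots,m$. It
stores at most $2^{\mathrm{poly}(m,C,1/\delta)}\,k$ candidates.
\end{theorem}

We drop objectives with target zero and scale the others so that
$v_i=1$. For an additive or submodular objective, let
$g_i=\min\{F_i,1\}$.

The plan is to construct a set whose members had, on arrival, the same
total marginal gains as the members of a witness, and the same total
distances to what had already been selected. Equal marginal gains give
the factor $2$ through~\eqref{eq:sub}. Equal distances to the past turn
out to control distances to the future within the factor $\rho$. We
develop these two steps, combine them for large $k$, and treat bounded
$k$ last.

\subsection{Tracking an Unknown Set}

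A \emph{sequence} means a subsequence of the stream. Fix a positive
integer $b$, and cut every sequence into consecutive \emph{batches} of
$b$ candidates, the last of which may be incomplete.

A \emph{feature map} assigns a vector $\psi(S,e)\in\mathbb R_{\ge0}^r$ to
each sequence $S$ with $|S|<3k$ and each $e$ arriving after $S$. It must
be computable when $e$ arrives, provided that $S$ is stored. For
$S=(p_1,\dots,p_s)$, put
\[
\Psi(S)=\sum_{j=1}^s\psi\big((p_1,\dots,p_{j-1}),p_j\big).
\]
The \emph{mass} of a nonnegative vector is the sum of its coordinates,
and $\|\cdot\|$ is the Euclidean norm. Given $L\ge1$ and $0<\tau\le1$,
let
\begin{equation}\label{eq:beta}
M=2L+\sqrt r+1,\qquad \beta=\big(\tau^2/(10M)\big)^2 .
\end{equation}
We require the following.
\begin{itemize}
\item[(F1)] The first coordinate of $\psi$ is always $1/k$.
\item[(F2)] Every $\psi(S,e)$ has mass at most $\beta$.
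\item[(F3)] Every $\Psi(S)$ with $|S|\le3k$ has mass at most $L$.
\end{itemize}

\eetitle{Procedure \textsf{Track}}.
Let $\Lambda$ be a $\beta$-net of the unit ball of $\mathbb R^r$,
contained in the ball, with $|\Lambda|\le(3/\beta)^r$. The procedure
grows a tree. Each node has a \emph{content}, which is initially empty.
Its \emph{sequence} is the concatenation of the contents on the path from
the root to it. The root closes before the stream begins.
\begin{enumerate}
\item When a node closes and its sequence has length at most $2k$, it
opens one child for each $\lambda\in\Lambda$. The children read the
stream from the next arrival on.
\item An open node with vector $\lambda$ and current sequence $S$ appends
an arriving $e$ to its content if and only if
$\ip{\lambda}{\psi(S,e)}>0$.
\item After appending, the node closes if the features of its content
have total mass at least $\beta$, or if a batch has just been completed.
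\end{enumerate}

\begin{lemma}\label{lem:track}
Under (F1)--(F3), the tree has at most $(3/\beta)^{r(L/\beta+3k/b+2)}$
nodes, each with a content of at most $2\beta k$ candidates. For every
set $O$ of at most $k$ candidates, there are a node with sequence $P$, a
union $X$ of node contents with $|X|\le\tau k$, and sequences $S_o$ for
$o\in O$, such that
\begin{equation}\label{eq:track}
\Big\|\sum_{o\in O}\psi(S_o,o)-\Psi(P)\Big\|\le\tau .
\end{equation}
Each $S_o$ arrives before $o$, lies in $P\cup X$, and has the same
complete batches as some prefix of $P$.
\end{lemma}

\begin{proof}
By (F2), the features of a content have mass below $2\beta$. By (F1), the
content has at most $2\beta k$ members. All sequences thus have length
below $3k$. By (F3), a path contains at most $L/\beta+3k/b$ closed nodes
besides the root, which gives the bound on the tree.

Fix $O$. In the analysis only, we walk down the tree and \emph{charge}
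the members of $O$ in arrival order. Charging $o$ defines $S_o$. We keep
a closed node $u$, with sequence $P$, and the deficit
\[
z=\sum_{o\text{ charged}}\psi(S_o,o)-\Psi(P).
\]
The invariant is that $\|z\|\le\tau$ and that all uncharged members of
$O$ arrive after $u$ closes. It holds at the root. By (F1) it implies
$|P|\le2k$, so $u$ has children.

While uncharged members remain, we take the following \emph{step}. Choose
a child of $u$ with $\|\lambda-z\|\le\beta$, and replay its run from its
creation. Charge each uncharged $o$ as it arrives, letting $S_o$ be the
child's sequence just before that arrival. Stop after the first arrival
at which one of the following holds, giving priority to the earlier case.
\begin{itemize}
\item[(a)] The child closes.
\item[(b)] The features charged in this step have mass at least
$\sqrt\beta$.
\item[(c)] All of $O$ is charged.
\end{itemize}
In case (a), move $u$ to the child. In cases (b) and (c), leave $u$
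unchanged and add the child's final content to $X$. In every case the
uncharged members still arrive after $u$ closes. Each step lengthens $P$
or charges a member of $O$, so the walk ends.

Let $y$ be the change of $z$ in a step. Let $w$ be the mass charged in
it, plus the mass of the child's features in case (a). Then
$\|y\|\le w\le\sqrt\beta+3\beta\le4\sqrt\beta$.

Call $\ip{\lambda}{\psi(S,e)}$ the score of an arrival. A charged
candidate with positive score is appended, with the same feature vector,
and every appended candidate has positive score. So the total score
charged in the step is at most the total score appended up to the
stopping time. In case (a), this says that $\ip{\lambda}{y}\le0$. In the
other cases the child is still open, so $\ip{\lambda}{y}\le\beta$. In
case (b), moreover, $\beta\le\sqrt\beta\,w$. Hence
\[
\|z+y\|^2-\|z\|^2\le2\ip{\lambda}{y}+2\beta w+w^2\le8\sqrt\beta\,w ,
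\]
with an additional $2\beta$ in case (c), which occurs at most once.

Before a step, the values $w$ of all earlier steps sum to the charged
mass plus the mass of $\Psi(P)$. By (F3) and $\|z\|\le1$, this is at most
$2L+\sqrt r$. With the current step, the sum is at most $M$. After the
step, therefore,
\[
\|z\|^2\le8\sqrt\beta M+2\beta\le10\sqrt\beta M=\tau^2 .
\]
This proves the invariant and~\eqref{eq:track}.

At most $M/\sqrt\beta+1$ steps end in (b) or (c), so
$|X|\le(2M\sqrt\beta+2\beta)k\le\tau k$. Finally, $S_o$ is a prefix of
$P$ followed by the content of a node that was still open. That content
completes no batch and ends up in $P$ or in $X$.
\end{proof}

\subsection{From Tracked Distances to Dispersion}

Let $N\le k$ be a positive integer, and put
\begin{equation}\label{eq:N}
b=\lceil k/N\rceil\le2k/N,\quad \tau=N^{-2},\quad \xi=36/\sqrt N .
\end{equation}
Let $d$ be of negative type ($\rho=2$) or a metric ($\rho=3$). Let $U$ be
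a set of candidates with all pairwise distances at most $R$.

\begin{lemma}\label{lem:transfer}
Let $P,O'\subseteq U$, with $|O'|\le k$, be partitioned into
$B_1,\dots,B_J$ and $O_1,\dots,O_J$, where $J\le3N$ and empty parts are
allowed. Suppose that $|B_j|=b$ for $j<J$, that $|B_J|\le b$, and that
\begin{align}
\big||O_j|-|B_j|\big|&\le\tau k &&(j\le J),\label{eq:count}\\
|d(O_j,B_h)-d(B_j,B_h)|&\le\tau kbR &&(h<j\le J).\label{eq:dist}
\end{align}
(1) Let $y$ be any candidate, and let $R_y\ge R$ bound its distances to
$U$. Then, for every $t\le J$,
\[
\sum_{j\le t}d(O_j,y)\le\rho\sum_{j\le t}d(B_j,y)+\xi kR_y .
\]
(2) $D(O')\le\rho D(P)+2\xi k^2R$.
\end{lemma}

\begin{proof}
(1) For $j=1$ and $j=J$ we use only $d(O_j,y)\le(b+\tau k)R_y$. Now let
$1<j<J$.

\emph{Metrics.} Average the triangle inequality over $B_{j-1}$, apply
\eqref{eq:count} and~\eqref{eq:dist}, and then use the triangle
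inequality through $y$:
\begin{align*}
d(O_j,y)&\le\tfrac1b\,d(O_j,B_{j-1})+\tfrac{|O_j|}b\,d(B_{j-1},y)\\
&\le\tfrac1b\,d(B_j,B_{j-1})+d(B_{j-1},y)+2\tau kR_y\\
&\le d(B_j,y)+2d(B_{j-1},y)+2\tau kR_y .
\end{align*}
Summing gives the factor $3$, with error at most $(2b+2J\tau k)R_y$.

\emph{Negative type.} Identify candidates with their vectors and place
$y$ at the origin. Let $\mu_j$ be the mean of $B_j$, let $\eta=J^{-1/2}$,
and define
\[
c_2=\mu_1,\qquad c_{j+1}=c_j+\eta(\mu_j-c_j).
\]
Then $c_j=\sum_{h<j}a_h\mu_h$ is a convex combination. For every vector
$x$,
\[
\|x-c_j\|^2=\sum_{h<j}\frac{a_h}b\sum_{p\in B_h}\|x-p\|^2-s_j ,
\]
where $s_j\in[0,R]$ is the variance of the corresponding mixture of
batches. So \eqref{eq:count} and~\eqref{eq:dist} give
\[
\sum_{o\in O_j}\|o-c_j\|^2\le\sum_{p\in B_j}\|p-c_j\|^2+2\tau kR .
\]
Using $\|o\|^2\le2\|o-c_j\|^2+2\|c_j\|^2$ and $\|c_j\|^2\le R_y$, we get
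\begin{align*}
d(O_j,y)&\le2\sum_{p\in B_j}\big(\|p-c_j\|^2+\|c_j\|^2\big)+6\tau kR_y\\
&=2d(B_j,y)-4b\ip{\mu_j-c_j}{c_j}+6\tau kR_y .
\end{align*}
The cross terms telescope, since
\[
-\ip{\mu_j-c_j}{c_j}
=\frac{\|c_j\|^2-\|c_{j+1}\|^2}{2\eta}+\frac\eta2\|\mu_j-c_j\|^2 .
\]
Both $\mu_j$ and $c_j$ lie in the convex hull of $U$, so
$\|\mu_j-c_j\|^2\le R$. Over $2\le j\le\min\{t,J-1\}$ the right-hand
sides thus sum to at most $R_y/(2\eta)+\eta JR/2\le\sqrt J\,R_y$. This
gives the factor $2$, with error at most $(2b+6J\tau k+4b\sqrt J)R_y$.

In both cases the error is at most
$(22/N+8\sqrt3/\sqrt N)kR_y\le\xi kR_y$.

(2) Pairs within a single $O_j$ contribute at most
$k(b+\tau k)R\le3k^2R/N$ in total. For the other pairs, apply (1) to each
$y\in O_j$ with $t=j-1$ and $R_y=R$, and then apply~\eqref{eq:dist}:
\begin{align*}
\sum_{h<j}d(O_h,O_j)&\le\rho\sum_{h<j}d(B_h,O_j)+\xi k^2R\\
&\le\rho D(P)+\tfrac32J^2\tau kbR+\xi k^2R .
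\end{align*}
The middle term is at most $27k^2R/N$, and $30/N\le\xi$.
\end{proof}

\subsection{Large Budgets}

Set
\[
a=\frac{\delta}{21m^2},\quad
N=\Big\lceil\Big(\frac{1152}{a^3}\Big)^2\Big\rceil,\quad
R=\frac{8}{a^2k^2}.
\]
Take $b,\tau,\xi$ from~\eqref{eq:N}, so that $4\xi k^2R\le a$. Let
$L=16mN$ and $r=10mN^2$, take $\beta$ from~\eqref{eq:beta}, and let
$\theta=\beta/(2m)$. Note that $\theta,\tau\le a$. Here we assume
$k\ge k_0$, where
\[
k_0=\max\{10mN/\beta,\ (m/\theta+2m+C)/a\}.
\]
Thus $k_0=\mathrm{poly}(m,C,1/\delta)$.

\eetitle{Auxiliary structures}.
The algorithm buffers the set $Z$ of the first $k$ candidates, and then
processes the stream from its beginning. If the stream is shorter than
$k$, it tests the entire stream as the answer. Three structures retain
the exceptional candidates.

\noindent(1) The first candidate of each color is kept as its
\emph{representative}.

\noindent(2) A set $H$, initially empty, receives $e$ if
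$g_i(e\mid H)>\theta$ for some $i$. Thus $|H|\le m/\theta$. Let $H_e$ be
the set $H$ just after $e$ is processed. Then $g_i(e\mid H_e)\le\theta$
for all $i$ and $e$.

\noindent(3) For a dispersion $F_i$ with distance $d_i$, call $e$
\emph{$i$-far} if $d_i(e,Z)>kR/4$. A set $Y_i$ collects the $i$-far
candidates until $d_i(Y_i,Z)\ge ak^2R/4$. If this happens, $i$ is
\emph{saturated}. In any case $|Y_i|\le\lceil ak\rceil$. At the end, let
$Z_i$ consist of the $\lceil ak\rceil$ members $z$ of $Z$ with the
largest $d_i(Y_i,z)$.

\eetitle{Outline}.
For each set $I$ of dispersion objectives, the algorithm runs
\textsf{Track} on the substream $U_I$ of candidates that are $i$-far for
no $i\in I$. Averaging~\eqref{eq:tri} over $Z$ gives
\begin{equation}\label{eq:viaZ}
d_i(u,v)\le2\big(d_i(u,Z)+d_i(v,Z)\big)/k .
\end{equation}
So, for $i\in I$, all $d_i$-distances within $U_I$ are at most $R$.

Let $\lev(S)=\lfloor|S|/b\rfloor+1\le3N$ be the index of the batch that
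$S$ is filling, and let $B_h(S)$ be its $h$-th batch. The vector
$\psi(S,e)$ has the following coordinates, padded with zeros to dimension
$r$:
\begin{itemize}
\item $1/k$;
\item $g_i(e\mid S\cup H_e)$, for each additive or submodular $F_i$;
\item $\mathbf 1[\lev(S)=j]/k$, for $j\le3N$;
\item $\mathbf 1[\lev(S)=j]\,d_i(e,B_h(S))/(kbR)$, for $i\in I$ and
$h<j\le3N$.
\end{itemize}
Its mass is at most $m\theta+(2+3mN)/k\le\beta$, so (F1) and (F2) hold.
The sets $S\cup H_e$ grow along a sequence, and each contains the
previously appended candidate. By telescoping,
\begin{equation}\label{eq:tele}
\text{the $g_i$-coordinate of $\Psi(S)$ is at most } g_i(S\cup H)\le1 .
\end{equation}
Hence (F3) holds, because $m+3(2+3mN)\le L$.

\eetitle{Extracting an answer}.
For each $I$, consider each union of node contents that has at most
$(1+2\tau)k$ members. Add $H$, all $Y_i$ and $Z_i$, and the
representatives, and call the result $T$. By the choice of $k_0$,
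\[
|T|\le k+(2m+3)ak\le(1+5ma)k .
\]
Skip $T$ if some $F_i(T)$ is zero. If $|T|>k$, \emph{trim} it as follows.

Order $T$ arbitrarily. For an additive or submodular $F_i$, the
\emph{$i$-share} of $e$ is its marginal gain over its predecessors,
divided by $F_i(T)$. For a dispersion it is $d_i(e,T)/F_i(T)$. Deleting a
set loses a fraction of $F_i(T)$ that is at most the sum of its
$i$-shares. All shares together sum to at most $2m$. Delete the $|T|-k$
non-representatives with the smallest total shares. There are at least
$k/2$ non-representatives, so every objective loses at most the fraction
\[
2m\cdot\frac{5mak}{k/2}=20m^2a .
\]
The algorithm returns any resulting set that is admissible and has the
required values. If there is none, it reports failure.

\begin{lemma}\label{lem:large}
If $k\ge k_0$ and a witness exists, the algorithm returns an admissible
set with $F_i\ge(1-\delta)/\rho_i$ for all $i$.
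\end{lemma}

\begin{proof}
Let $O$ be a witness, and let $I$ be the set of dispersions that never
saturate. Put $O'=O\cap U_I$ and $O''=O\setminus U_I$. Apply
Lemma~\ref{lem:track} to $O'$. The first coordinate
of~\eqref{eq:track} gives $|P\cup X|\le(1+2\tau)k$, so the algorithm
forms the set $T$ that belongs to $P\cup X$. It contains every color. It
also contains $O''$, since an unsaturated $Y_i$ holds all $i$-far
candidates. We claim that
\begin{equation}\label{eq:claim}
F_i(T)\ge(1-a)/\rho_i\quad\text{for all } i.
\end{equation}
This suffices, because $(1-a)(1-20m^2a)\ge1-\delta$.

\emph{Submodular objectives.} We have $S_o\cup H_o\subseteq T$. By
\eqref{eq:sub}, \eqref{eq:track} and~\eqref{eq:tele},
\[
1\le g_i(T)+\sum_{o\in O'}g_i(o\mid S_o\cup H_o)\le2g_i(T)+\tau .
\]

\emph{Additive objectives.} We may assume $F_i(T)<1-\theta$. Consider a
feature $g_i(e\mid S\cup H_e)$ with $S\subseteq T$. It is zero if
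$e\in H$. Otherwise it is $\min\{F_i(\{e\}),\,1-F_i(S\cup H_e)\}$. The
feature is at most $\theta$ and the second argument exceeds $\theta$, so
it equals $F_i(\{e\})$. By~\eqref{eq:track},
$F_i(O'\setminus H)\le F_i(P\setminus H)+\tau$. The rest of $O$ lies in
$T$ and is disjoint from $P\setminus H$. Hence $F_i(T)\ge1-\tau$.

\emph{Saturated dispersions.} Here
$d_i(Y_i,Z_i)\ge a\,d_i(Y_i,Z)\ge a^2k^2R/4=2$. This sum counts each
unordered pair at most twice, so $F_i(T)\ge1$.

\emph{Unsaturated dispersions.} Write $d,D,\rho$ for $d_i,F_i,\rho_i$.
Let $J=\lev(P)$, $B_j=B_j(P)$ and $O_j=\{o\in O':\lev(S_o)=j\}$. The
complete batches of each $S_o$ are initial batches of $P$. So
$O_1,\dots,O_J$ partition $O'$, and~\eqref{eq:track} gives
\eqref{eq:count} and~\eqref{eq:dist}. Thus Lemma~\ref{lem:transfer}
applies with $U=U_I$.

For $y\in O''$, \eqref{eq:viaZ} allows $R_y=R+2d(y,Z)/k$. Each such $y$
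either lies in $Y_i$ or is not $i$-far. Hence
$d(O'',Z)\le(1+a)k^2R/4$ and $\sum_{y\in O''}R_y\le2kR$. The two parts of
Lemma~\ref{lem:transfer} give
\begin{align*}
1\le D(O)&=D(O'')+d(O',O'')+D(O')\\
&\le D(O'')+\rho\,d(P,O'')+\rho D(P)+4\xi k^2R .
\end{align*}
Since $P$ and $O''$ are disjoint subsets of $T$, the last expression is
at most $\rho D(T)+a$. This proves~\eqref{eq:claim}.
\end{proof}

\subsection{Bounded Budgets}

If $k<k_0$, we cannot afford to add exceptional candidates and trim. We
can, however, afford to replace the members of a witness one at a time.
Let $\gamma=1/\lceil5k^2/\delta\rceil$ and $\ell=20mk/\gamma^2$.

\eetitle{Procedure \textsf{Match}}.
A node is a pair $(Q,P)$, where $Q$ is a sequence and $P\subseteq Q$. At
the root both are empty. The \emph{signature} of a candidate $e$ at
$(Q,P)$ consists of
\begin{itemize}
\item its color;
\item $\lfloor g_i(e\mid P)/\gamma\rfloor$, for each additive or
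submodular $F_i$;
\item $\lfloor\min\{d_i(e,q),4\}/\gamma\rfloor$, for each dispersion
$F_i$ and each $q\in Q$.
\end{itemize}
For each signature, a node of depth less than $k\ell$ waits for the first
candidate $e$ that arrives after $Q$ and has that signature. It then
creates the two children $(Qe,P)$ and $(Qe,P\cup\{e\})$. At the end, the
procedure tests the set $P$ of every node.

\begin{lemma}\label{lem:small}
If a witness exists, some node has an admissible set $P$ with
$F_i(P)\ge(1-\delta)/\rho_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $O=(o_1,\dots,o_s)$ be a witness in arrival order, and let
$\hat d_i=\min\{d_i,1\}$. Given $o\in O$, call a candidate $q$
\emph{bad for $(i,y)$}, where $F_i$ is a dispersion and $y\in O$, if
\[
\rho_i\,\hat d_i(q,y)<\hat d_i(o,y)-4\gamma .
\]
Call $q$ \emph{good} if it is bad for no pair. Note that $o$ is good.

We walk down the tree, treating $o=o_1,\dots,o_s$ in turn. At the start
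of the turn of $o=o_j$, all of $Q$ arrives before $o$. Follow the
signature that $o$ has at the current node. The corresponding candidate
$q$ exists and arrives no later than $o$. If $q$ is good, put $p_j=q$,
move to the child that adds it to $P$, and end the turn. Otherwise
$q\ne o$. In that case move to the other child and repeat.

\emph{A turn has at most $\ell$ moves.} Fix $(i,y)$ and drop the index
$i$. Every $q$ that is bad for $(i,y)$ satisfies
\begin{equation}\label{eq:bad}
d(q,y)<1,\qquad\rho\,d(q,y)<d(o,y)-4\gamma .
\end{equation}
Group the candidates of the turn that are bad for $(i,y)$ by the value of
$\lfloor\min\{d(o,q),4\}/\gamma\rfloor$. By the choice of signatures,
every later candidate of the turn has the same rounded distance to $q$ as
$o$ has. In the group with $d(o,q)\ge4$, all pairwise distances are
therefore at least $4$. By \eqref{eq:tri} and~\eqref{eq:bad}, this group
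has at most one member.

For any other group there is an $A<4$ such that all distances among its
members and $o$ lie in $[A,A+\gamma)$. Suppose that we can pick
$t=4/\gamma$ members. If $d$ is a metric, two of them give
\[
d(o,y)\le A+\gamma+d(q,y)\le2d(q,y)+d(q',y)+\gamma ,
\]
contrary to~\eqref{eq:bad}. If $d$ is of negative type, let $c$ be the
mean of the $t$ vectors and let $V$ be their mean squared distance to
$c$. Then $V\ge(t-1)A/(2t)$, so $A\le2V+\gamma$. It follows that
$\|o-c\|^2\le A+\gamma-V\le V+2\gamma$, and
\[
d(o,y)\le2V+2\|c-y\|^2+4\gamma=\frac2t\sum_q d(q,y)+4\gamma ,
\]
again contrary to~\eqref{eq:bad}.

So each of the $4/\gamma+1$ groups has fewer than $4/\gamma$ members, and
fewer than $20/\gamma^2$ candidates of the turn are bad for $(i,y)$.
There are at most $mk$ pairs $(i,y)$. The turn therefore ends within
$\ell$ moves, and the entire walk stays within depth $k\ell$.

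\emph{Quality.} The $p_j$ are distinct and have the colors of the $o_j$,
so $P=\{p_1,\dots,p_s\}$ is admissible. With
$P_j=\{p_1,\dots,p_{j-1}\}$, the signatures give
$g_i(p_j\mid P_j)\ge g_i(o_j\mid P_j)-\gamma$. For a submodular
objective, \eqref{eq:sub} then gives $1\le2g_i(P)+k\gamma$. For an
additive objective,
\[
F_i(\{p_j\})\ge\min\{F_i(\{o_j\}),\,1-F_i(P_j)\}-\gamma .
\]
If the second argument is ever the minimum, then $F_i(P)\ge1-\gamma$.
Otherwise $F_i(P)\ge F_i(O)-k\gamma$. For a dispersion and $h<j$, the
signature of $p_j$ and the goodness of $p_h$ give
\[
\hat d_i(p_h,p_j)\ge\hat d_i(p_h,o_j)-\gamma
\ge\hat d_i(o_h,o_j)/\rho_i-3\gamma .
\]
The values $\hat d_i(o_h,o_j)$ sum to at least $\min\{F_i(O),1\}=1$.
Hence $F_i(P)\ge1/\rho_i-\frac32k^2\gamma$. Since $k^2\gamma\le\delta/5$,
each of these bounds is at least $(1-\delta)/\rho_i$.
\end{proof}

\stitle{Space Cost.}
For $k\ge k_0$, the auxiliary structures hold $O(k)$ candidates, and
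there are at most $2^m$ copies of \textsf{Track}. The quantities $r$,
$L$, $1/\beta$ and $k/b\le N$ are polynomial in $m$ and $1/\delta$. By
Lemma~\ref{lem:track}, the copies hold $2^{\mathrm{poly}(m,1/\delta)}k$
candidates. For $k<k_0$, the tree of \textsf{Match} has depth at most
$k\ell$, and each node has at most $2C(4/\gamma+1)^{m(k\ell+1)}$
children. Its size is therefore $2^{\mathrm{poly}(m,C,1/\delta)}$. With
Lemmas~\ref{lem:large} and~\ref{lem:small}, this proves
Theorem~\ref{thm:main}.

\stitle{Time Cost.}
For fixed $m$, $C$ and $\delta$, both trees have constant size. Each
candidate costs $O(k)$ oracle calls, and extracting an answer costs
$O(k^2)$. Extraction does not alter the stored structures, so it can be
requested after any prefix of the stream.

\section{Skyline and Diversified Explanations}\label{sec:apps}

We now remove the targets. In this section, $O(\cdot)$ hides factors that
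depend only on $m$, $C$ and $\delta$.

\subsection{Approximating All Trade-offs}

\begin{theorem}\label{thm:pareto}
Suppose that each of $m$ objectives from Table~\ref{tab:obj} takes values
in $\{0\}\cup[1,\Delta]$ on sets of at most $k$ candidates, for a known
$\Delta$. A deterministic one-pass algorithm stores
$O(k(1+\log\Delta)^m)$ candidates and returns a family of sets of size at
most $k$ with the following property. For every nonempty $O$ with
$|O|\le k$, some member $P$ has the same set of colors as $O$ and
satisfies
\[
F_i(P)\ge(1-\delta)F_i(O)/\rho_i\quad\text{for all } i .
\]
\end{theorem}

\begin{proof}
Let $G$ consist of $0$ and the powers of $1+\delta/2$ in $[1,\Delta]$.
For each target vector in $G^m$ and each nonempty set of colors, run
Theorem~\ref{thm:main} with accuracy $\delta/2$ on the candidates of
those colors. Given $O$, take its colors and round its values down to
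$G$. Then $O$ is a witness for that run, and
$(1-\delta/2)/(1+\delta/2)\ge1-\delta$.
\end{proof}

A user can thus choose weights, or a max-min criterion, after the stream
has passed.

\subsection{Diversified Explanations}

For a single combined objective, no bound on the range is needed.

\begin{theorem}\label{thm:div}
Let $F=f+D$, where $f$ is monotone submodular and $D$ is a dispersion.
Let $\rho=2$ if the distance is of negative type and $\rho=3$ if it is a
metric. A deterministic one-pass algorithm stores $O(k\log 2k)$
candidates and, if an admissible set exists, returns one of value at
least $(1-\delta)\OPT/\rho$, where $\OPT$ is the maximum of $F$ over
admissible sets.
\end{theorem}

For negative-type distances the ratio is optimal, by the result
of~\cite{fnsz} with $d=0$. For metrics we make no claim that $1/3$ is
optimal for this single combined objective.

\begin{proof}
For $k=1$, keep the best singleton. Let $k\ge2$ and $\delta\le1/10$.
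Reserve the first $k$ candidates of each color. These supply an answer if
$\OPT=0$, so assume $\OPT>0$. Let $e_1$ be the first candidate. Let
$\sigma$ be the maximum of $f(\{e\})$ and $d(e,e_1)$ over the candidates
seen so far, including the arriving one.

Every candidate lies in an admissible set. So does every pair, unless
$C=k$ and its two members share a color. In that case,
apply~\eqref{eq:tri} through a candidate of another color. It follows
that $\sigma\le4\,\OPT$. At the end of the stream, \eqref{eq:tri} also
gives $\OPT\le k\sigma+4\binom k2\sigma\le3k^2\sigma$.

For each power $v$ of two in $[\sigma/8,\,k^2\sigma/\delta^2]$, run
Theorem~\ref{thm:main} for $(f,D)$ with all targets
$(i\delta v,j\delta v)$, where $0\le i,j\le2/\delta$ are integers. Start
these runs when $v$ enters the interval, feeding them first the reserved
candidates that arrived earlier. Drop them when $v$ leaves it. There are
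$O(\log2k)$ runs at any time. Return the best answer.

The runs for the value with $\OPT/2<v\le\OPT$ are started and never
dropped. Every candidate $e$ that arrived before their start has both
$f(\{e\})$ and $d(e,e_1)$ below $\delta^2v/k^2$. Let $O$ be optimal. A
member of $O$ that these runs miss was preceded by $k$ reserved
candidates of its color. We can therefore replace the missed members by
distinct reserved candidates outside $O$, of the same colors, that
arrived before the start. Call the resulting admissible set $O'$.

By submodularity, $f(O')\ge f(O)-\delta\,\OPT$. For both classes of
distances, $\sqrt d$ is a metric. The replacement changes $\sqrt d$ by at
most $4\delta\sqrt v/k$ on each pair. Minkowski's inequality gives
$\sqrt{D(O')}\ge\sqrt{D(O)}-2\sqrt2\,\delta\sqrt v$, and hence
$D(O')\ge D(O)-6\delta\,\OPT$. Rounding the two values of $O'$ down to
multiples of $\delta v$ loses at most $2\delta\,\OPT$, and makes $O'$ a
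witness for one of the runs. Its answer has value at least
$(1-\delta)(1-9\delta)\OPT/\rho$. Replacing $\delta$ by $\delta/10$
completes the proof.
\end{proof}

Finally, we impose the skyline requirement on the subgraphs themselves.
Let $\Phi$ be a set of explainability measures with values in a known
interval $[\phi_l,\phi_u]$, where $\phi_l>0$. A set $S$ is an
\emph{$\epsilon$-Pareto set} if every candidate $e$ has some $p\in S$
with $\phi(e)\le(1+\epsilon)\phi(p)$ for all $\phi\in\Phi$. This is the
standard notion~\cite{py}. The definition in~\cite{qiu} also asks that
$p$ be no worse than $e$ on one measure, which we do not require.

\begin{corollary}\label{cor:sky}
Fix $|\Phi|$, $\phi_u/\phi_l$ and $\delta\in(0,1)$, and let
$1+\epsilon'=(1+\epsilon)(1+\delta)$. Suppose that the stream has an
$\epsilon$-Pareto set of size at most $k$, and let $O$ be one that
maximizes $\divs$. A deterministic one-pass algorithm stores $O(k\log2k)$
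candidates and returns an $\epsilon'$-Pareto set $P$ with $|P|\le k$ and
$\divs(P)\ge(1/2-\delta)\divs(O)$.
\end{corollary}

\begin{proof}
Node coverage is submodular. The cosine distance is half the squared
distance between the normalized embeddings, so it is of negative type.
Thus Theorem~\ref{thm:div} applies to $\divs$ with $\rho=2$.

Let $q=1+\delta/3$ and $s=\lceil\log_q(1+\epsilon)\rceil$. The
\emph{cell} of $e$ is $(\lfloor\log_q\phi(e)\rfloor)_{\phi\in\Phi}$, and
the number of cells is constant. Record which cells are occupied. For
each nonempty set $\Gamma$ of cells, run Theorem~\ref{thm:div} on the
candidates in these cells, with the cells as colors. Call $\Gamma$
\emph{sufficient} if every occupied cell $c$ has some $c'\in\Gamma$ with
$c\le c'+s$ in every coordinate. Return the best answer among the
sufficient sets.

The cells of $O$ form a sufficient set, which gives the bound on $\divs$.
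Conversely, a set that meets every cell of a sufficient $\Gamma$
approximates each candidate in all measures within the factor
$q^{s+1}\le(1+\epsilon)q^2\le1+\epsilon'$.
\end{proof}

\section{Conclusion}

We have shown that one pass can approximate any fixed number of additive,
monotone submodular and dispersion targets at once, with $O(k)$ stored
candidates. The ratios do not depend on the number of objectives and are
jointly optimal for deterministic algorithms with sublinear memory. They
yield approximate skylines of $k$-sets and the ratio $1/2-\delta$ for
diversified skyline explanations. The constants are too large for direct
use, and we report no experiments. Whether memory polynomial in
$1/\delta$ suffices, even for two objectives, remains open.

\begin{thebibliography}{17}
\bibitem{qiu} D.~Qiu, H.~Che, A.~Khan, and Y.~Wu, ``Interpreting graph
inference with skyline explanations,'' arXiv:2505.07635, 2025.
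\bibitem{sieve} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and
A.~Krause, ``Streaming submodular maximization: Massive data
summarization on the fly,'' in \emph{KDD}, 2014.
\bibitem{fnsz} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and
R.~Zenklusen, ``The one-way communication complexity of submodular
maximization with applications to streaming and robustness,'' in
\emph{STOC}, 2020. arXiv:2003.13459.
\bibitem{fair} M.~El~Halabi, S.~Mitrovi\'c, A.~Norouzi-Fard, J.~Tardos,
and J.~Tarnawski, ``Fairness in streaming submodular maximization:
Algorithms and hardness,'' in \emph{NeurIPS}, 2020.
\bibitem{matknap} ``Optimal streaming submodular maximization over
matroids and knapsacks,'' arXiv:2612.11684, 2026.
\bibitem{hkmy} C.-C.~Huang, N.~Kakimura, S.~Mauras, and Y.~Yoshida,
``Approximability of monotone submodular function maximization under
cardinality and matroid constraints in the streaming model,''
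arXiv:2002.05477, 2020.
\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Dependent
randomized rounding via exchange properties of combinatorial
structures,'' in \emph{FOCS}, 2010.
\bibitem{udwani} R.~Udwani, ``Multi-objective maximization of monotone
submodular functions with cardinality constraint,'' in \emph{NeurIPS},
2018.
\bibitem{py} C.~H.~Papadimitriou and M.~Yannakakis, ``On the
approximability of trade-offs and optimal access of web sources,'' in
\emph{FOCS}, 2000.
\bibitem{borodin} A.~Borodin, A.~Jain, H.~C.~Lee, and Y.~Ye, ``Max-sum
diversification, monotone submodular functions and dynamic updates,''
arXiv:1203.6397.
\bibitem{cez} A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen, ``Local
search for max-sum diversification,'' in \emph{SODA}, 2017.
\bibitem{immm} P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~S.~Mirrokni,
``Composable core-sets for diversity and coverage maximization,'' in
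\emph{PODS}, 2014.
\bibitem{cppu} M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal,
``MapReduce and streaming algorithms for diversity maximization in metric
spaces of bounded doubling dimension,'' \emph{PVLDB}, 2017.
\bibitem{gs} M.~Ghadiri and M.~Schmidt, ``Distributed maximization of
submodular plus diversity functions for multi-label feature selection on
huge datasets,'' in \emph{AISTATS}, 2019.
\bibitem{as} P.~K.~Agarwal and R.~Sharathkumar, ``Streaming algorithms
for extent problems in high dimensions,'' \emph{Algorithmica}, 2015.
\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for
vector payoffs,'' \emph{Pacific J. Math.}, 1956.
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and
generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
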